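# On the robustness of all equilibria in almost every generalized aggregative game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples of an uncertain convex coupling constraint make all the equilibria of a game robust. Existing certificates for the whole equilibrium set are a posteriori, while a priori scenario bounds for equilibria rest on monotonicity or uniqueness. We show that, for almost every linear cost term, neither hypothesis is needed. If that term is drawn from an arbitrarily small cube, the binomial bound of convex scenario optimization holds for all variational equilibria at once, up to an explicit factor $W$. Moreover, after $K$ samples of a constraint of rank $r$, one more sample changes the equilibrium set with probability at most $rW/(K+1)$. The factor $W$ cannot be lowered, and in aggregative games it does not depend on the number of agents. We also prove that, on average, $O(\log K)$ of the samples reproduce the equilibrium set exactly, and that this order is optimal. A version of the binomial bound covers non-variational equilibria and nonconvex, agent-specific constraints.

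## I. Introduction

Generalized Nash equilibrium problems (GNEPs) describe selfish agents that share resources [3]. When the shared constraints are uncertain and known only through data, the scenario approach enforces them on $K$ observed realizations and estimates the probability that a new one is violated. For convex programs this probability obeys a sharp, distribution-free binomial bound, available before any data are collected [5].

A game, unlike a convex program, may have many isolated equilibria, and a designer rarely controls which one is played. Fabiani, Margellos and Goulart [1] therefore proposed to certify the entire set of variational generalized Nash equilibria (v-GNE). They treated monotone quadratic aggregative games, and later pseudomonotone variational inequalities [2], under assumptions that make the equilibrium set shrink as samples are added. Their certificates follow [6] and depend on the size of a support subsample, which is unknown in advance and may equal $K$. Related a posteriori results concern the feasible set [10] and nonconvex programs [7].

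A priori bounds are known for a unique equilibrium, or for one selected in a monotone game [8], [9], and for a neighbourhood of an equilibrium of a strongly monotone game [11]. Uniform bounds over feasible points need no monotonicity, but they require finite VC dimension [12] or a margin in the constraints [13], [14]. They do not bound the probability that a new sample destroys some equilibrium of the untightened game. That probability can tend to one even with quadratic costs and affine constraints (§VI).

We prove that such failures are confined to a null set of linear cost terms, which we call prices. The contributions are the following.

- For a random price, we bound a priori the number of v-GNE, their largest violation probability, and the probability that a new sample changes their set. No monotonicity, uniqueness or non-degeneracy is assumed, and the constants are optimal (§III).
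- For almost every fixed price, the violation probability of the whole set is almost surely at most $(\ln K)^{1+o(1)}/K$ (§III).
- The smallest support subsample has expected size $O(\log K)$ for arbitrary convex constraints (§IV). This order is attained on an open set of prices (§VI).
- We extend the binomial bound to all equilibria with bounded multipliers in games with nonconvex, agent-specific constraints (§V).

The main step shows that the equilibria of a non-monotone game are dominated, on average, by $W$ times the equilibrium of a random monotone game whose costs do not depend on the samples. It combines Minty's parametrization [18] with the area formula. Related arguments give generic finiteness and regularity of solutions [19], [20], and bound the mean number of normals through a point of a convex body [21]. Random tilts are used for stationarity in stochastic convex problems in [22]. In §IV we combine a multiscale cover, as used to compute perturbed fixed points in [23], with random priorities, as in [24].

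*Notation.* The norm $\|\cdot\|$ is Euclidean, and $|\cdot|$ denotes cardinality when applied to sets. Cubes are closed and axis-parallel. The problem $\mathrm{VI}(\mathcal Y,G)$ asks for $x\in\mathcal Y$ with $G(x)^\top(y-x)\ge0$ for all $y\in\mathcal Y$. The symbols $\Pr$ and $\mathbb E$ refer to all sources of randomness, and $\mathbb E_p$ to the price alone. We set
$$B_{K,r}(\epsilon):=\sum_{j=0}^{r-1}\binom Kj\epsilon^j(1-\epsilon)^{K-j}.$$
This quantity is nonincreasing in $K$, and its integral over $\epsilon\in(0,1)$ is at most $r/(K+1)$.

## II. Mathematical setup and problem statement

This section introduces the game and its sampled version, and then parametrizes the equilibria by a nonexpansive map.

### A. Game formulation

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$. Let $\mathcal X:=\prod_i\mathcal X_i\subset\mathbb R^n$, and let $Ax=\sum_iA_ix_i\in\mathbb R^m$ be the aggregate. Given a price $p\in\mathbb R^m$, agent $i$ pays
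$$J_i(x_i,x_{-i})+p^\top A_ix_i .$$
The uncertain parameter $\delta\in\Delta$ has an unknown law $\mathbb P$. It determines the coupling constraint
$$x\in\mathcal X_\delta:=\{x\in\mathbb R^n\mid Rx\in\mathcal C_\delta\},\qquad R\in\mathbb R^{r\times n}.$$
One may always take $R=I$. For constraints on the aggregate, $R=A$ and $r=m$. The number $r\ge1$ plays the role of the support rank of [15].

**Standing Assumption 1.** The sets $\mathcal X_i$ are compact and convex, and the sets $\mathcal C_\delta$ are closed and convex. Any finitely many of the sets $\mathcal X_\delta$ have a common point in $\mathcal X$. Each $J_i$ is convex and differentiable in $x_i$, and $F:=\mathrm{col}((\nabla_{x_i}J_i)_i)$ is continuous on $\mathcal X$. As usual in scenario theory, the functions of the samples considered below are taken to be jointly measurable. □

**Standing Assumption 2.** There is $\lambda>0$ such that, for all $x,y\in\mathcal X$,
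$$(F(x)-F(y))^\top(x-y)\ge-\lambda\|A(x-y)\|^2, \tag{1}$$
with strict inequality if $x\ne y$ and $Ax=Ay$. □

**Remark 1.** The constant $\lambda$ need not be small. With $A=I$, every Lipschitz mapping $F$ satisfies the assumption. This covers the quadratic games of [1] with arbitrary interaction matrices.

For an aggregative game, let $Ax$ be the average strategy and divide all costs by $N$, so that $p$ is a unit price common to all agents. Suppose that $F_i(x)=\frac1N\phi_i(x_i,Ax)$, where $\phi_i$ is $\alpha$-strongly monotone in its first argument and $L$-Lipschitz in its second. The left side of (1) is then at least
$$\frac1N\sum_i\big(\alpha\|x_i-y_i\|^2-L\|A(x-y)\|\,\|x_i-y_i\|\big).$$
Hence $\lambda=L^2/(4\alpha)$ is admissible for every $N$. □

### B. The scenario game

Let $\delta^{(1)},\delta^{(2)},\dots$ be independent samples from $\mathbb P$. For a finite index set $S$, put $\mathcal Y_S:=\mathcal X\cap\bigcap_{k\in S}\mathcal X_{\delta^{(k)}}$. A subscript $K$ stands for $S=\mathcal K:=\{1,\dots,K\}$.

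**Definition 1.** The set of v-GNE, $\Omega_S=\Omega_S(p)$, is the solution set of $\mathrm{VI}(\mathcal Y_S,F+A^\top p)$. □

This set is nonempty and compact [4, Cor. 2.2.5], and its elements are generalized Nash equilibria (GNE) of the sampled game [3].

**Definition 2.** The violation probabilities of a point and of a set are
$$V(x):=\mathbb P\{\delta\mid x\notin\mathcal X_\delta\},\qquad V(\Omega):=\mathbb P\{\delta\mid\Omega\not\subseteq\mathcal X_\delta\}.\qquad\square$$

An equilibrium survives an additional constraint exactly when it satisfies it. Thus $V(\Omega_K)$ is the probability that the next sample destroys at least one equilibrium, which is the quantity studied in [1].

Fix a cube $\mathcal A\supseteq A\mathcal X$ of side $D$, and any cube $\mathcal P\subset\mathbb R^m$ of side $\sigma>0$. Unless stated otherwise, $p$ is uniform on $\mathcal P$ and independent of the samples. Define
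$$\mathcal Z:=\mathcal P-2\lambda\mathcal A,\qquad W:=\frac{\mathrm{vol}(\mathcal Z)}{\mathrm{vol}(\mathcal P)}=\Big(1+\frac{2\lambda D}{\sigma}\Big)^m. \tag{2}$$

### C. A parametrization of the v-GNE

For $z\in\mathbb R^m$, the mapping $G_z(x):=F(x)+A^\top(2\lambda Ax+z)$ is strictly monotone by Standing Assumption 2. Therefore $\mathrm{VI}(\mathcal Y_S,G_z)$ has exactly one solution, denoted by $x_S(z)$. Let
$$\Psi_S(z):=z+2\lambda Ax_S(z).$$

**Lemma 1.** The following statements hold.

(i) We have $x\in\Omega_S(p)$ if and only if $x=x_S(p-2\lambda Ax)$. Consequently, $x_S(\cdot)$ is a bijection from $\Psi_S^{-1}(p)$ onto $\Omega_S(p)$, and $\Psi_S^{-1}(\mathcal P)\subseteq\mathcal Z$.

(ii) The map $x_S(\cdot)$ is continuous, and $\Psi_S$ is nonexpansive.

(iii) For $S\subseteq T$, we have $x_S(z)=x_T(z)$ if and only if $x_S(z)\in\mathcal Y_T$.

(iv) For every $T$ and $z$, there is $S\subseteq T$ with $|S|\le r$ and $x_S(z)=x_T(z)$. □

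*Proof.* (i) If $z=p-2\lambda Ax$, then $G_z(x)=F(x)+A^\top p$. The two variational inequalities thus impose the same condition at $x$. The inverse of the bijection is $x\mapsto p-2\lambda Ax$.

(ii) If $z_j\to z$, every limit point of $x_S(z_j)$ solves $\mathrm{VI}(\mathcal Y_S,G_z)$, which gives continuity. Now let $e:=z-z'$ and $d:=A(x_S(z)-x_S(z'))$. Adding the two variational inequalities and using (1) gives $\lambda\|d\|^2+e^\top d\le0$. Hence
$$\|\Psi_S(z)-\Psi_S(z')\|^2=\|e\|^2+4\lambda\big(e^\top d+\lambda\|d\|^2\big)\le\|e\|^2 .$$

(iii) A solution on $\mathcal Y_S$ that lies in the subset $\mathcal Y_T$ is a solution on $\mathcal Y_T$. The converse is immediate.

(iv) Let $x:=x_T(z)$ and $\mathcal U:=\{Ry\mid y\in\mathcal X,\ G_z(x)^\top(y-x)<0\}$. The convex sets $\mathcal U$ and $\mathcal C_{\delta^{(k)}}$, $k\in T$, have no common point in $\mathbb R^r$. By Helly's theorem, the same is true of a subfamily with at most $r+1$ members. This subfamily includes $\mathcal U$, since all the other sets contain $Rx$. The indices of its remaining members form $S$. ∎

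We call a set $S$ as in (iv) a *basis* of $T$ at $z$. An index $k\in T$ is *essential* at $z$ if $x_{T\setminus\{k\}}(z)\ne x_T(z)$. By (iii), an essential index belongs to every $S\subseteq T$ with $x_S(z)=x_T(z)$. In particular, at most $r$ indices are essential.

## III. Probabilistic feasibility for the entire set of v-GNE

We first compare the game with the monotone problems of §II-C. We then derive the a priori guarantees and show that their constant is optimal.

### A. Domination by monotone games

Two classical facts about Lipschitz maps $\Psi:\mathbb R^m\to\mathbb R^m$ are needed. The area formula [25, Th. 3.2.5] states that, for Borel $\varphi\ge0$,
$$\int\sum_{z\in\Psi^{-1}(p)}\varphi(z)\,dp=\int\varphi(z)\,|\det D\Psi(z)|\,dz. \tag{3}$$
Second, let $U$ be an open ball. For almost every $p\notin\Psi(\partial U)$, the preimages of $p$ in $U$ are finitely many, $D\Psi$ exists and is invertible at each of them, and the signs of $\det D\Psi$ at these points sum to the Brouwer degree $\deg(\Psi,U,p)$ [26, Ch. 5].

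**Lemma 2.** Fix the samples and an index set $S$. For every Borel $\varphi\ge0$,
$$\mathbb E_p\sum_{z\in\Psi_S^{-1}(p)}\varphi(z)\le\frac{W}{\mathrm{vol}(\mathcal Z)}\int_{\mathcal Z}\varphi(z)\,dz. \tag{4}$$
Moreover, $|\Omega_S(p)|$ is finite and odd for almost every $p\in\mathbb R^m$. □

*Proof.* Lemma 1 gives $\Psi_S^{-1}(\mathcal P)\subseteq\mathcal Z$ and $|\det D\Psi_S|\le1$. Apply (3) to $\varphi\mathbf 1_{\mathcal Z}$ and divide by $\sigma^m$ to obtain (4).

The map $\Psi_S-\mathrm{id}$ is bounded. For $p$ in a bounded set, a sufficiently large ball therefore contains all the preimages, and the linear homotopy to the identity shows that the degree is one. A sum of signs equal to one has an odd number of terms. ∎

The measure on the right of (4) does not depend on the samples. Any bound that holds for each fixed $z$ therefore transfers to all the equilibria.

The next lemma is the classical scenario bound in the form we need. Its proof adapts the perturbation argument of [5] and the padding argument of [16]. We include it because a bound on the size of bases does not suffice by itself in degenerate problems [17].

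**Lemma 3.** For all $z\in\mathbb R^m$ and $\epsilon\in(0,1)$, we have $\Pr\{V(x_K(z))>\epsilon\}\le B_{K,r}(\epsilon)$. □

*Proof.* We omit $z$ and assume $K\ge r$, as otherwise the bound equals one. Let $\mathbb B$ be the closed unit ball of $\mathbb R^r$ and let $\eta>0$. Replace $\mathcal C_\delta$ by $\mathcal C_\delta+\eta(\mathbb B+\xi)$, where $\xi$ is uniform on $\mathbb B$ and is drawn independently with each sample. The new set is closed and convex, contains $\mathcal C_\delta$, and lies within distance $2\eta$ of it. Lemma 1 applies to the new problem, whose solutions and violation probability we denote by $x^\eta_S$ and $V^\eta$.

The boundary of a convex set has measure zero. Hence, almost surely, $Rx^\eta_S$ is not on the boundary of the $k$-th new set for any $k\notin S$. It follows that $Rx_T^\eta$ is interior to every new set whose index is not essential in $T$. By convexity, these constraints can all be dropped together. Writing $E(T)$ for the essential indices, we obtain for $S\subseteq T$
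$$x_S^\eta=x_T^\eta\iff S\supseteq E(T),$$
and in that case $E(S)=E(T)$.

Give each sample an independent label, uniform on $[0,1]$. Complete $E(\mathcal K)$ to a set of size $r$ by adding the remaining indices with the largest labels. A given $S$ of size $r$ is this completion if and only if every $k\in\mathcal K\setminus S$ passes the following test: $x^\eta_S$ satisfies constraint $k$, and the label of $k$ is smaller than all the labels in $S\setminus E(S)$.

Let $v$ be the probability, given the samples in $S$, that a fresh sample fails the test. Then $v\ge V^\eta(x_S^\eta)$, and the law of $v$ depends on neither $S$ nor $K$. Summing over $S$ gives
$$\binom Kr\mathbb E(1-v)^{K-r}=1\quad\text{for all }K\ge r.$$
These moments determine the law of $v$, which thus has density $rv^{r-1}$ on $[0,1]$. Consequently,
$$\Pr\{V^\eta(x^\eta_K)>\epsilon\}\le\binom Kr\int_\epsilon^1rv^{r-1}(1-v)^{K-r}dv=B_{K,r}(\epsilon).$$

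Finally, let $\eta\to0$ along a sequence. Every limit point of $x_K^\eta$ lies in $\mathcal Y_K$ and solves the original problem, so $x_K^\eta\to x_K$. If $Rx_K\notin\mathcal C_\delta$, then eventually $\mathrm{dist}(Rx_K^\eta,\mathcal C_\delta)>2\eta$. Fatou's lemma gives $V(x_K)\le\liminf V^\eta(x^\eta_K)$, and a second application gives the claim. ∎

### B. A priori guarantees for $\Omega_K$

**Theorem 1.** Let $W$ be as in (2). For every $\mathbb P$, $K\ge0$ and $\epsilon\in(0,1)$:

(i) $\mathbb E_p|\Omega_K|\le W$ for every realization of the samples;

(ii) the expected number of $x\in\Omega_K$ with $V(x)>\epsilon$ is at most $WB_{K,r}(\epsilon)$, and hence
$$\Pr\{\exists x\in\Omega_K:\ V(x)>\epsilon\}\le W\sum_{j=0}^{r-1}\binom Kj\epsilon^j(1-\epsilon)^{K-j};$$

(iii) the equilibrium set satisfies
$$\mathbb E\,V(\Omega_K)\le\Pr\{\Omega_{K+1}\ne\Omega_K\}\le\frac{rW}{K+1}.\qquad\square$$

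*Proof.* For (i), take $\varphi=1$ in (4). For (ii), take $\varphi(z)=\mathbf 1\{V(x_K(z))>\epsilon\}$, average over the samples and use Lemma 3.

The first inequality in (iii) holds because $\mathbb EV(\Omega_K)=\Pr\{\Omega_K\not\subseteq\Omega_{K+1}\}$. For the second, let $\varphi(z):=\mathbf 1\{x_{K+1}(z)\ne x_K(z)\}$. At most $r$ of the $K+1$ indices are essential at $z$, so exchangeability gives $\mathbb E\varphi(z)\le r/(K+1)$.

If $x$ belongs to exactly one of $\Omega_K$ and $\Omega_{K+1}$, then $\varphi(p-2\lambda Ax)=1$ by Lemma 1(i). Applying (4) to both $\Psi_K$ and $\Psi_{K+1}$ bounds the symmetric difference:
$$\mathbb E\,|\Omega_K\,\triangle\,\Omega_{K+1}|\le\frac{2rW}{K+1}.$$
By Lemma 2, both sets almost surely have odd cardinality. Their symmetric difference is therefore empty or has at least two elements, which proves (iii). ∎

**Remark 2.** We have $B_{K,r}(\epsilon)\le2^{r-1}(1-\epsilon/2)^K$. Thus, with confidence $1-\beta$, every v-GNE has violation probability at most $\epsilon$ as soon as
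$$K\ge\frac2\epsilon\Big(r+m\ln\Big(1+\frac{2\lambda D}\sigma\Big)+\ln\frac1\beta\Big). \tag{5}$$
For the aggregative games of Remark 1 with $R=A$, this sample size is independent of $N$.

A coordinator can obtain (5) by drawing the price once, from a cube centred at its nominal value. At the nominal price, no agent can then gain more than $m\sigma D/2$ by a feasible deviation from a point of $\Omega_K$. If $F$ is monotone, we may take $A=I$ and let $\lambda\to0$. Then $W\to1$, and (ii) reduces to the bound of [5]. □

The price need not be random if one is interested in large $K$.

**Theorem 2.** Fix the game and $\mathbb P$. For Lebesgue-almost every $p\in\mathbb R^m$, the following hold with probability one. All the sets $\Omega_K(p)$ are finite,
$$\limsup_{K\to\infty}\frac{K}{\ln\ln K}\max_{x\in\Omega_K(p)}V(x)\le1,$$
and $V(\Omega_K(p))=o\big((\ln K)^\gamma/K\big)$ for every $\gamma>1$. □

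*Proof.* Countably many cubes cover $\mathbb R^m$. By Fubini's theorem, it thus suffices to prove the statements almost surely for $p$ uniform on $\mathcal P$. Finiteness follows from Lemma 2.

A point of $\Omega_k\setminus\Omega_{k-1}$ corresponds to some $z\in\Psi_k^{-1}(p)$ at which the index $k$ is essential. The value $V(x_k(z))$ is symmetric in the first $k$ samples, and at most $r$ of their indices are essential. By Lemmas 2 and 3, the expected number of such points with $V>\epsilon$ is at most $(r/k)WB_{k,r}(\epsilon)$.

Fix a rational $\gamma>1$. Let $K_j:=\lceil\gamma^j\rceil$ and $\mathcal U_j:=\bigcup_{K_j\le k\le K_{j+1}}\Omega_k$. Since $K_{j+1}\le2\gamma K_j$, summing the last bound and adding Theorem 1(ii) gives
$$\mathbb E\,|\{x\in\mathcal U_j\mid V(x)>\epsilon\}|\le c\,B_{K_j,r}(\epsilon),\qquad c:=W(1+r\ln(2\gamma)). \tag{6}$$
For $\epsilon=\gamma\ln j/K_j$, the right side is $O((\ln j)^{r-1}j^{-\gamma})$, which is summable. By the Borel–Cantelli lemma, the upper limit in the statement is at most $\gamma^2$. Now let $\gamma\downarrow1$.

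Integrating (6) over $\epsilon$ gives $\mathbb EV(\mathcal U_j)\le cr/K_j$. Hence $\sum_jj^{-\gamma}K_jV(\mathcal U_j)$ is almost surely finite. Its terms tend to zero, which proves the last statement. ∎

### C. Optimality of the factor $W$

**Theorem 3.** Fix $m\ge1$, $r\ge2$ and $\lambda,D,\sigma>0$, and let $W'<W$. There exist a game with these parameters and a law $\mathbb P$ on affine constraints such that:

(i) $\mathbb E|\Omega_K|>W'$ for all $K$;

(ii) $\Pr\{\exists x\in\Omega_K:V(x)>u/K\}>W'B_{K,r}(u/K)$ for some $u>0$ and all large $K$;

(iii) $\mathbb EV(\Omega_K)>rW'/(K+1)$ for all large $K$. □

*Proof.* We build many equilibrium aggregates and steer each one to its own vertex of the sampled polytope.

*The aggregates.* Take $\mathcal P=[0,\sigma]^m$, $\lambda_0\in(0,\lambda)$ and an integer $M\ge3$ with $h:=\lambda_0D/(M+1)\le\sigma$. Let $f:[0,D]\to[-h,0]$ be continuous and piecewise affine, with $M$ pieces descending from $0$ to $-h$ at slope $-\lambda_0$, separated by $M-1$ ascending pieces. This is possible because $Mh/\lambda_0<D$.

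The scalar problem $\mathrm{VI}([0,D],f+p_j)$ always has the solution $0$. If $p_j\in[h/M,h-h/M]$, it also has the solution $D$ and one solution inside each piece. As $p_j$ varies in this range, these $2M+1$ solutions stay in pairwise disjoint compact intervals.

Products of these intervals form $H:=(2M+1)^m$ disjoint boxes. Let $\nu(p)$ count the boxes that contain a vector $s$ solving all $m$ scalar problems. Then
$$\mathbb E\nu\ge\big(1+2(M-2)h/\sigma\big)^m>W'$$
once $\lambda_0$ is close to $\lambda$ and $M$ is large.

*The constraints.* Choose distinct unit vectors $v_1,\dots,v_H\in\mathbb R^r$. For each $\ell$, choose linearly independent vectors $w_{\ell1},\dots,w_{\ell r}$ near $v_\ell$ such that
$$w_{\ell t}^\top v_\ell=1,\qquad w_{\ell t}^\top v_{\ell'}<1\quad(\ell'\ne\ell).$$
Let $\delta=(\ell,t,\xi)$ be uniform on $\{1,\dots,H\}\times\{1,\dots,r\}\times[0,1]$, and let $\mathcal C_\delta:=\{y\mid w_{\ell t}^\top y\le1+\xi\}$. Let $c:[0,D]^m\to\mathbb R^r$ be a Lipschitz map, with constant $L_c$, that equals $c_\ell:=v_\ell+\sum_tw_{\ell t}$ on the $\ell$-th box.

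*The game.* For each $j\le m$, two agents choose $a_j,b_j\in[0,D]$, and the $j$-th component of the aggregate is $s_j=(a_j+b_j)/2$. Both have the cost
$$\tfrac\lambda2(a_j-b_j)^2+\int_0^{s_j}f,$$
which is convex in each decision. A last agent chooses $y=Rx\in[-2,2]^r$ and has the cost $\frac\tau2\|y-c(s)\|^2$. Inequality (1) holds with constant $\lambda_0+\tau L_c^2/4$, and it is strict for distinct points with equal aggregates. Both standing assumptions therefore hold for small $\tau>0$.

Testing the variational inequality with the point $(s_j,s_j)$ forces $a_j=b_j$. The v-GNE are thus the profiles in which $a=b=s$ solves the scalar problems and $y$ is the projection of $c(s)$ onto the sampled polytope. This proves (i).

*The violation probabilities.* Let $\xi_{\ell t}$ be the smallest sampled offset of type $(\ell,t)$. The variables $K\xi_{\ell t}/(Hr)$ converge jointly in law to independent unit exponentials. Define $y_\ell$ by $w_{\ell t}^\top y_\ell=1+\xi_{\ell t}$ for $t\le r$.

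With probability tending to one, every $y_\ell$ is so close to $v_\ell$ that it lies in $[-2,2]^r$, it satisfies every possible constraint with $\ell'\ne\ell$, and $c_\ell-y_\ell$ is a positive combination of the $w_{\ell t}$. On this event, $y_\ell$ is the projection of $c_\ell$. Its violation probability is $\sum_t\xi_{\ell t}/(Hr)$, and no constraint is violated by two different points $y_\ell$. Fatou's lemma gives $\liminf K\,\mathbb EV(\Omega_K)\ge r\,\mathbb E\nu$, which proves (iii).

Finally, $b(u):=\lim_KB_{K,r}(u/K)$ is the probability that a sum of $r$ independent unit exponentials exceeds $u$. The lower limit of the probability in (ii) is therefore at least $\mathbb E[1-(1-b(u))^\nu]$. Divided by $b(u)$, this tends to $\mathbb E\nu$ as $u\to\infty$. ∎

## IV. The size of a support subsample

We now bound the quantity on which the certificates of [1], [2] depend.

**Definition 3** ([6], [1])**.** A set $T\subseteq\mathcal K$ is a support subsample if $\Omega_T(p)=\Omega_K(p)$. We denote the smallest size of such a set by $\kappa_K(p)$. □

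Keeping one basis for each equilibrium ensures $\Omega_T\supseteq\Omega_K$. The difficulty is the reverse inclusion, because in a non-monotone game the discarded constraints may be needed to exclude spurious equilibria.

**Theorem 4.** For every realization of the samples,
$$\mathbb E_p\,\kappa_K\le r+13^m\,r^2\,W\ln(K+1).\qquad\square$$

*Proof.* Consider the dyadic subcubes $Q$ of $\mathcal Z$, and write $Q^+$ for the parent of $Q\neq\mathcal Z$. Let $\mathcal B(Q)$ be the family of sets that are bases of $\mathcal K$ at some point of $Q$. Then
$$\emptyset\ne\mathcal B(Q)\subseteq\mathcal B(Q^+),\qquad|\mathcal B(\mathcal Z)|\le(K+1)^r .$$
Order $\mathcal B(\mathcal Z)$ uniformly at random, independently of $p$, and let $S(Q)$ be the first member of $\mathcal B(Q)$.

Call $Q$ *active* if $\|\Psi_K(z)-p\|\le\mathrm{diam}\,Q$ for some $z\in Q$. The parent of an active cube is active. Define
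$$T:=S(\mathcal Z)\cup\bigcup_{Q:\ Q^+\text{ active}}S(Q).$$

*$T$ is a support subsample.* Suppose that $\Psi_T(z)=p$ or $\Psi_K(z)=p$. Then $z\in\mathcal Z$. Choose dyadic cubes $\mathcal Z=Q_0\supset Q_1\supset\cdots$ of consecutive generations that contain $z$. We show by induction that $S(Q_j)\subseteq T$ for all $j$, the case $j=0$ being clear.

If $S(Q_j)\subseteq T$, pick $z_j\in Q_j$ at which $S(Q_j)$ is a basis. Lemma 1(iii) gives $x_T(z_j)=x_K(z_j)$, and so $\Psi_T(z_j)=\Psi_K(z_j)$. Both maps are nonexpansive and one of them sends $z$ to $p$. Their common value is therefore within $\mathrm{diam}\,Q_j$ of $p$. Thus $Q_j$ is active and $S(Q_{j+1})\subseteq T$.

Since $z_j\to z$, continuity gives $x_T(z)=x_K(z)$, and hence $\Psi_T(z)=\Psi_K(z)=p$. By Lemma 1(i), $\Omega_T(p)=\Omega_K(p)$.

*The size of $T$.* The union defining $T$ is unchanged if we keep only the cubes with $S(Q)\ne S(Q^+)$. Indeed, any other cube inherits its basis from such a cube or from $\mathcal Z$.

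Let $Q$ have side $\ell$. If $Q^+$ is active, then $p$ lies within $3\sqrt m\,\ell$ of the image under $\Psi_K$ of the centre of $Q^+$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, and $3\sqrt{2\pi e}<13$. Hence
$$\Pr\{Q^+\text{ active}\}\le13^m\,\mathrm{vol}(Q)/\sigma^m .$$
The event $S(Q)\neq S(Q^+)$ depends only on the order, so it is independent of the previous one. It satisfies
$$\Pr\{S(Q)\ne S(Q^+)\}=1-\frac{|\mathcal B(Q)|}{|\mathcal B(Q^+)|}\le\ln\frac{|\mathcal B(Q^+)|}{|\mathcal B(Q)|}.$$
Almost every $z\in\mathcal Z$ lies in a unique cube $Q_j(z)$ of each generation $j$. Summing over all cubes, we obtain
$$\mathbb E|T|\le r+\frac{13^mr}{\sigma^m}\int_{\mathcal Z}\sum_{j\ge1}\ln\frac{|\mathcal B(Q_{j-1}(z))|}{|\mathcal B(Q_j(z))|}\,dz .$$
The sum telescopes and is at most $r\ln(K+1)$. Since $\kappa_K\le|T|$, the claim follows from (2). ∎

## V. Non-variational equilibria and nonconvex constraints

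In this section we drop the standing assumptions, apart from measurability, and give each agent its own constraint $g_i(\cdot,\delta)\le0$. The GNE of a game with a shared constraint can form a continuum at every price, so we perturb the constraints as well.

Let $\theta=(\theta^1,\dots,\theta^N)$ be uniform on $[-\sigma/2,\sigma/2]^{nN}$ and independent of the samples, with each $\theta^i\in\mathbb R^n$ partitioned like $x$. Put $y^i(x):=(x_i,x_{-i}+\theta^i_{-i})$. With $\mu$ as in the assumption below, agent $i$ solves
$$\min_{x_i\in\mathcal X_i}\ J_i(y^i(x))+2\mu\,x_i^\top\theta^i_i\quad\text{s.t.}\quad g_i(y^i(x),\delta^{(k)})\le0,\ \ k\in\mathcal K. \tag{7}$$
Its violation probability is $V_i(x):=\mathbb P\{\delta\mid g_i(y^i(x),\delta)>0\}$.

**Assumption 1.** Each $\mathcal X_i\subseteq[0,D]^{n_i}$ is compact and convex with nonempty interior. There are $\Lambda,L,\mu>0$ such that, for all $i$ and $\delta$, the functions $J_i$ and $J_i+\Lambda g_i(\cdot,\delta)$ are $L$-Lipschitz on $\mathbb R^n$ and become convex after adding $\frac\mu2\|\cdot\|^2$. □

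For any $\Lambda$, such $L$ and $\mu$ exist if the data have uniformly bounded first and second derivatives. Define
$$h_i:=J_i+\Lambda\max\{0,\max_{k\in\mathcal K}g_i(\cdot,\delta^{(k)})\}.$$
Let $\mathcal E_K$ be the set of profiles that are feasible in (7) for every agent and in which each $x_i$ is stationary for $h_i(y^i(x))+2\mu x_i^\top\theta_i^i$ on $\mathcal X_i$. Here, stationary means that no feasible direction has a negative directional derivative.

For differentiable data, $\mathcal E_K$ contains every KKT point of (7) at which each agent's multipliers sum to at most $\Lambda$. Suppose in addition that each agent's problem is convex and always has a Slater point with slack $\gamma>0$. Then $\mathcal E_K$ contains every GNE, provided that $\Lambda\gamma$ exceeds the oscillation of the costs.

**Theorem 5.** Let Assumption 1 hold, and put $\widetilde W:=\big(4+4(D+L/\mu)/\sigma\big)^{nN}$. Then $\mathbb E|\mathcal E_K|\le\widetilde W$ and, for every $i$ and $\epsilon\in(0,1)$,
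$$\mathbb E\,|\{x\in\mathcal E_K\mid V_i(x)>\epsilon\}|\le\widetilde W\,B_{K,n+1}(\epsilon).$$
In particular, $\mathbb E\sum_{x\in\mathcal E_K}V_i(x)\le(n+1)\widetilde W/(K+1)$. □

*Proof.* For $z^i\in\mathbb R^n$, let $\pi^i(z^i)$ minimize the $\mu$-strongly convex function $h_i(y)+\mu\|y-z^i\|^2$ over $\{y\in\mathbb R^n\mid y_i\in\mathcal X_i\}$. Suppose that $z^i$ changes by $e$ and $\pi^i$ by $d$. Adding the two strong convexity inequalities gives $\|d\|^2\le2e^\top d$. Thus $\pi^i$ is $2$-Lipschitz and $\pi^i-\mathrm{id}$ is $1$-Lipschitz.

Define $\Psi:\mathbb R^{nN}\to\mathbb R^{nN}$ by
$$\Psi^i_i(z):=\pi^i_i(z^i)-z^i_i,\qquad\Psi^i_j(z):=\pi^i_j(z^i)-\pi^j_j(z^j)\quad(j\ne i).$$
Every scalar component is $4$-Lipschitz, so Hadamard's inequality gives $|\det D\Psi|\le4^{nN}$.

Let $x\in\mathcal E_K$ and $y:=y^i(x)$. The convex function $h_i+\frac\mu2\|\cdot-y\|^2$ has the same directional derivatives at $y$ as $h_i$. By stationarity and the optimality condition for convex programs, it has a subgradient $\xi$ at $y$, with $\|\xi\|\le L$, such that
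$$(\xi_i+2\mu\theta^i_i)^\top(y_i'-x_i)\ge0\quad\text{for all }y_i'\in\mathcal X_i.$$
With $w:=(-2\mu\theta_i^i,\xi_{-i})$, it follows that
$$h_i(y')\ge h_i(y)+w^\top(y'-y)-\tfrac\mu2\|y'-y\|^2\quad\text{whenever }y'_i\in\mathcal X_i .$$
Hence $\pi^i(z^i)=y$ for $z^i:=y+w/(2\mu)$.

Doing this for every $i$ gives a point $z$ with $\Psi(z)=\theta$. It determines $x$, and it lies in a fixed cube of side $D+\sigma+L/\mu$. The area formula now yields (4) for this cube, with $\widetilde W$ in place of $W$. Taking $\varphi=1$ bounds $\mathbb E|\mathcal E_K|$.

For fixed $z^i$, the point $\pi^i(z^i)$ is obtained by minimizing $t$ over $(y,t)$, with $y_i\in\mathcal X_i$, subject to
$$J_i(y)+\mu\|y-z^i\|^2\le t,\qquad J_i(y)+\Lambda g_i(y,\delta^{(k)})+\mu\|y-z^i\|^2\le t,\quad k\in\mathcal K.$$
This is a convex scenario program in $n+1$ variables, with a unique solution and a feasible set with nonempty interior. By [5, Th. 1], the violation probability of its solution exceeds $\epsilon$ with probability at most $B_{K,n+1}(\epsilon)$. Let $\varphi(z)$ be the indicator of this event.

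When $z$ comes from $x\in\mathcal E_K$, feasibility in (7) makes the first constraint tight. The violation probability of the program then equals $V_i(x)$. Averaging (4) over the samples gives the second bound, and integration over $\epsilon$ gives the third. ∎

**Remark 3.** For $N=1$ only the cost is perturbed. Theorem 5 then certifies a priori every KKT point with multiplier sum at most $\Lambda$ in a smooth nonconvex scenario program. We do not claim that $\widetilde W$ is optimal. □

## VI. Illustrative example

A single game shows that exceptional prices exist and that the logarithm in Theorem 4 is necessary. Let $x_1,x_2\in[-1,1]$, $x_3\in[-2,2]$, $s:=(x_1+x_2)/2$ and $Ax=Rx=(s,x_3)$. Take
$$J_1=J_2=\tfrac12(x_1-x_2)^2-\tfrac12s^2,\qquad J_3=x_3,\qquad\mathcal X_\delta=\{x\mid x_3\ge\delta s-\delta^2/2\},$$
with $\delta$ uniform on $[-1,1]$. The standing assumptions hold with $\lambda=1$ and $m=r=2$.

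**Proposition 1.** In this game:

(i) at $p=0$, we have $V(\Omega_K)\to1$ almost surely;

(ii) if $|p_1|<p_2$, then $\liminf_K\kappa_K(p)/\ln K\ge1/\ln(5+5p_2)$ almost surely. □

*Proof.* Put $a:=1+p_2$. For $T\ne\emptyset$, let
$$h_T(s):=\max_{k\in T}\big(\delta^{(k)}s-(\delta^{(k)})^2/2\big),\qquad\phi_T(s):=-s^2/2+p_1s+a\,h_T(s).$$
The set $\Omega_T$ consists of the points $(s,s,h_T(s))$ with $s$ stationary for $\phi_T$ on $[-1,1]$. Since $\delta s-\delta^2/2=s^2/2-(s-\delta)^2/2$, each one-sided derivative of $h_T$ at $s$ is a sample $\bar\delta$ of $T$ nearest to $s$.

(i) At $p=0$, the midpoint of any two adjacent samples is stationary. Any new sample strictly between the two cuts off the corresponding equilibrium. Hence $V(\Omega_K)$ is at least half the range of the samples, and this tends to one.

(ii) Let $s^\circ:=-p_1/p_2\in(-1,1)$. The one-sided derivatives of $\phi_T$ have the form
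$$a(\bar\delta-s^\circ)-(s-s^\circ). \tag{8}$$
Let $g$ be the largest distance from a point of $[-1,1]$ to the $K$ samples. For $T=\mathcal K$, the expression (8) is within $ag$ of $p_2(s-s^\circ)$. Every point of $\Omega_K$ therefore has $|s-s^\circ|\le\rho$, where $\rho:=ag/p_2\ge g$.

Let $T$ be a support subsample. It is nonempty, since otherwise $x_3=-2<h_{\mathcal K}(s)$ at all its equilibria. At any point of $\Omega_K$ we have $h_T(s)=h_{\mathcal K}(s)$, so $T$ contains a sample within $2\rho$ of $s^\circ$.

Take $u\in(\rho,1-s^\circ)$. The right derivative of $\phi_T$ at $s^\circ+u$ is nonnegative. Otherwise, a minimizer of $\phi_T$ on $[s^\circ+u,1]$ would give a point of $\Omega_T\setminus\Omega_K$. By (8), some sample $\bar\delta$ of $T$ nearest to $s^\circ+u$ thus satisfies $\bar\delta-s^\circ\ge u/a$. Being nearest, it also satisfies $\bar\delta-s^\circ\le2u+2\rho\le4u$.

For $u=(5a)^j\rho$ with $j\ge1$, the intervals $[u/a,4u]$ are disjoint. Hence
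$$|T|\ge\frac{\ln((1-s^\circ)/\rho)}{\ln(5a)}-1 .$$
The largest spacing of uniform samples gives $g=O(\ln K/K)$ almost surely, which completes the proof. ∎

Now take $\mathcal P$ inside $\{|p_1|<p_2\}$. Theorem 4, Proposition 1 and Fatou's lemma give $\mathbb E\kappa_K=\Theta(\log K)$. The a posteriori level $\varepsilon(\cdot)$ of [1], [6] satisfies $\varepsilon(K)=1$ and $\binom Kk(1-\varepsilon(k))^{K-k}\le1$ for $k<K$, which forces $\varepsilon(k)\ge k/K$. In this game it is therefore at least of order $\log K/K$, whereas Theorem 1 gives $\mathbb EV(\Omega_K)\le2W/(K+1)$.

## VII. Conclusion and outlook

For almost every price, the scenario approach makes the entire set of v-GNE robust, whether or not the game is monotone. Under a random price, the loss of monotonicity costs at most the factor $W$ in the classical bounds, and this is exact for $r\ge2$. Logarithmically many samples determine the equilibrium set.

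The exceptional prices depend on the game and on $\mathbb P$, so a guarantee at a prescribed nominal price requires the randomization of Remark 2. It remains open whether $W$ can be reduced when the constraints act only on the aggregate, whether the factor $13^m$ in Theorem 4 is needed, and whether Theorem 5 has a version independent of $N$ for aggregative games.

## References

[1] F. Fabiani, K. Margellos, and P. J. Goulart, "On the robustness of equilibria in generalized aggregative games," arXiv:2005.09408, 2020.

[2] F. Fabiani, K. Margellos, and P. J. Goulart, "Probabilistic feasibility guarantees for solution sets to uncertain variational inequalities," *Automatica*, vol. 137, 2022.

[3] F. Facchinei and C. Kanzow, "Generalized Nash equilibrium problems," *4OR*, vol. 5, 2007.

[4] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

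[5] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, 2008.

[6] M. C. Campi, S. Garatti, and F. A. Ramponi, "A general scenario theory for nonconvex optimization and decision making," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[7] S. Garatti and M. C. Campi, "Non-convex scenario optimization," *Math. Program.*, 2024, doi:10.1007/s10107-024-02074-3.

[8] D. Paccagnan and M. C. Campi, "The scenario approach meets uncertain variational inequalities and game theory," arXiv:1903.06762, 2019.

[9] F. Fele and K. Margellos, "Probably approximately correct Nash equilibrium learning," arXiv:1903.10387, 2019.

[10] G. Pantazis, F. Fele, and K. Margellos, "On the probabilistic feasibility of solutions in multi-agent optimization problems under uncertainty," arXiv:2009.02706, 2020.

[11] G. Pantazis, F. Fele, and K. Margellos, "A priori data-driven robustness guarantees on strategic deviations from generalised Nash equilibria," arXiv:2304.05308, 2023.

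[12] T. Alamo, R. Tempo, and E. F. Camacho, "Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[13] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optim.*, vol. 19, 2008.

[14] F. Lauer, "Margin theory for the scenario-based approach to robust optimization in high dimension," arXiv:2303.03891, 2023.

[15] G. Schildbach, L. Fagiano, and M. Morari, "Randomized solutions to convex programs with multiple chance constraints," *SIAM J. Optim.*, vol. 23, 2013.

[16] G. C. Calafiore, "Random convex programs," *SIAM J. Optim.*, vol. 20, 2010.

[17] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

[18] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

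[19] C. Shannon, "Regular nonsmooth equations," *J. Math. Econom.*, vol. 23, 1994.

[20] D. Drusvyatskiy and A. S. Lewis, "Generic nondegeneracy in convex optimization," *Proc. Amer. Math. Soc.*, vol. 139, 2011.

[21] D. Hug, "On the mean number of normals through a point in the interior of a convex body," *Geom. Dedicata*, vol. 55, 1995.

[22] F. Areces, J. C. Duchi, and M. Sommers, "Random tilts to find stationary points in stochastic convex optimization," arXiv:2609.17798, 2026.

[23] I. Attias, Y. Dagan, C. Daskalakis, R. Yao, and M. Zampetakis, "Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method," arXiv:2501.10884, 2025.

[24] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. System Sci.*, vol. 55, 1997.

[25] H. Federer, *Geometric Measure Theory*. Springer, 1969.

[26] I. Fonseca and W. Gangbo, *Degree Theory in Analysis and Applications*. Oxford University Press, 1995.
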